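# On the Stability of CSMA Algorithms with Sub-Logarithmic Weights: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghaderi and Srikant (2010) showed that a queue-based CSMA algorithm stabilizes a $1-\epsilon$ fraction of the capacity region of a single-hop wireless network with Bernoulli arrivals. Their link weights use a concave, increasing, unbounded function $f(q)=\log(1+q)/g(q)$, where $g$ tends to infinity arbitrarily slowly, and are kept above a floor that depends on $\epsilon$ and on the longest queue. We give a short, self-contained proof of this theorem. It uses no mixing time, spectral gap or adiabatic theorem. These are replaced by the fact that a path enters a set at most once more than it leaves it. The same proof works without the floor. In that case each link needs only its own queue length, and the whole capacity region is stabilized.

## I. Introduction

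Links in a wireless network share one medium, and nearby links cannot transmit together. These constraints are usually described by a conflict graph. Maximum Weight Scheduling (MWS), due to Tassiulas and Ephremides [1], is throughput-optimal for every conflict graph, but it solves a maximum weight independent set problem in every slot. CSMA (Carrier Sense Multiple Access) algorithms ask much less. A link senses its neighbors and, if they are silent, transmits with some probability.

Jiang and Walrand [2] and Rajagopalan, Shah, and Shin [3] found that CSMA can match the throughput of MWS when these probabilities are adapted. In [3], [4], the schedule follows Glauber dynamics with weights $\log\log q$, where $q$ is the queue length. Ghaderi and Srikant [5] proved stability for the larger weights $\log(1+q)/g(q)$, and [4] also remarks that its method extends to such functions.

These queue-based results, and the multihop version in [6], are proved by showing that the law of the schedule stays near the stationary law for the current weights. This takes a bound on the mixing time, a bound on how fast the stationary law moves, and an adiabatic argument that combines the two. It also requires a floor on the weights, tied to the longest queue, so that the weights of short queues move slowly. Suk and Shin [7] simplify the analysis by changing the algorithm to use integer weights that rarely change, but they still need a floor and a convergence time. Shah, Shin, and Tetali [8] replace knowledge of the longest queue by a learning mechanism and again use mixing times. Castiel et al. [9] prove averaging through Poisson equations, for complete conflict graphs.

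In this paper, we prove the theorem of [5] without comparing the law of the schedule to a stationary law at any fixed time. We count the jumps of the schedule into and out of a set during one block of slots. The count shows that, if the weights move by at most $D$ during a long enough block, then the average weight of the schedule is within $O(D+1)$ of the maximum. When the largest weight is $W$, a block of $e^{O(W)}$ slots is long enough. A sub-logarithmic weight moves by only $o(W)$ in that time, and a drift calculation finishes the proof. The floor plays no role, so we also obtain stability without it. That possibility was suggested in [5] and, by a heuristic fluid argument, in [10]. We know of no earlier proof.

Our key lemma is a finite-horizon relative of a known principle: multiplying the transition probabilities of a finite chain by bounded factors changes its stationary law by bounded factors. See O'Cinneide [11], and see [8], where such a comparison is derived from the Markov chain tree theorem and applied to medium access. Zuckerman [12] studies reversible chains whose transition probabilities are changed dynamically by an adversary. The Lyapunov function and the state-dependent block length are standard; see [4], [7], [13]. No result of these papers is used in our proofs.

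Section II gives the model and Section III states the results. Section IV contains the proof, with the lemmas verified in the appendices. Section V concludes.

## II. Model of Wireless Network

There are $N$ links, which are the vertices of a conflict graph. A schedule is a vector $x\in\{0,1\}^N$ whose active links form an independent set. Let $\mathcal M$ be the set of schedules and let $r=|\mathcal M|$.

Time is slotted, and $X(t)=[x_i(t)]$ is the schedule in slot $t$. The arrivals $a_i(t)$ are Bernoulli with mean $\lambda_i$. They are independent across links and slots, and independent of the random choices of the algorithm. The queues evolve as

$$q_i(t+1)=\big(q_i(t)-x_i(t+1)\big)^+ + a_i(t+1),$$

and we write $q_{max}(t)=\max_i q_i(t)$. The capacity region is

$$\Lambda=\{\lambda\ge 0:\ \lambda<\mu \text{ componentwise for some } \mu\in \mathrm{Co}(\mathcal M)\},$$

where $\mathrm{Co}$ denotes the convex hull.

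We consider weight functions $f:[0,\infty)\to[0,\infty)$ with two properties.

1) $f$ is continuous, concave, increasing and unbounded, and $f(0)=0$.
2) $f(u)/\log u\to0$ as $u\to\infty$.

For $f(u)=\log(1+u)/g(u)$, property 2) says that $g(u)\to\infty$. Property 1) makes $f$ subadditive, so

$$|f(u)-f(v)|\le f(|u-v|).\tag{1}$$

Under the algorithms below, $(q(t),X(t))$ is a Markov chain. We call the network *stable* if both of the following hold. First, from every initial state,

$$\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}E\,f(q_{max}(t))<\infty.\tag{2}$$

Second, the chain has a single closed class, which is aperiodic, positive recurrent, and entered with probability one. Condition (2) is equivalent to the stability in the mean of [5], because $f(q_{max})\le(\sum_i f^2(q_i))^{1/2}\le\sqrt N f(q_{max})$.

## III. Main Result

### A. Basic Algorithm

Fix a floor parameter $\eta\ge0$, and give link $i$ the weight

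$$\tilde w_i(t)=\max\{f(q_i(t)),\ \eta f(q_{max}(t))\}.\tag{3}$$

The schedule $X(t+1)$ is obtained from $X(t)$ by choosing one link $i$ uniformly at random and *updating* it as follows.

(i) If a neighbor of $i$ is active in $X(t)$, then $x_i(t+1)=0$.

(ii) Otherwise, $x_i(t+1)=1$ with probability $e^{\tilde w_i(t)}/(1+e^{\tilde w_i(t)})$, and $x_i(t+1)=0$ with the remaining probability.

All other links keep their states.

**Theorem 1.** *Let $f$ have properties 1) and 2). Let $0<\epsilon<1$ and $0\le\eta\le\epsilon/(2N)$. Then the basic algorithm stabilizes the network for every $\lambda\in(1-\epsilon)\Lambda$. In particular, with $\eta=0$ it stabilizes the network for every $\lambda\in\Lambda$.*

The case $\eta=\epsilon/(2N)$ is Theorem 1 of [5]. It includes the two examples given there, $f(u)=\log(1+u)/\log(e+\log(1+u))$ and $f(u)=(\log(1+u))^{1-\theta}$ with $0<\theta<1$. The statement in [5] leaves the growth of $g$ implicit, although its proof needs $g$ to become large. Section IV-D covers the bounded functions $g$ that are large enough for that proof, and shows that the statement can fail for smaller ones.

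### B. Distributed Implementation

The distributed algorithm of [5] uses the parallel updates of Q-CSMA [14]. In each slot, a *decision schedule* $m\in\mathcal M$ is drawn with probability $\alpha(m)$, independently of the past and of the arrivals. All links of $m$ are then updated independently by (i) and (ii). We assume only that every link belongs to some $m$ with $\alpha(m)>0$. Rates are measured in packets per slot, so the control time spent on drawing $m$ is not counted.

**Corollary 1.** *Under the assumptions of Theorem 1, its conclusions also hold for the distributed algorithm.*

With $\eta=0$, no link has to know or estimate $q_{max}$.

## IV. Proof of the Main Result

### A. Preliminaries

For a fixed weight vector $w\in[0,\infty)^N$, let $P_w$ be the transition matrix of one step of the basic algorithm. Put

$$w^*=\max_{x\in\mathcal M}w\cdot x,\qquad c_w(x,y)=e^{w\cdot x-w^*}P_w(x,y).$$

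Call two schedules *adjacent* if they differ in exactly one link. Off the diagonal, $P_w$ is nonzero only on adjacent pairs. If $y$ is $x$ with link $i$ switched on, then

$$P_w(x,y)=\frac1N\,\frac{e^{w_i}}{1+e^{w_i}},\qquad P_w(y,x)=\frac1N\,\frac{1}{1+e^{w_i}}.$$

The logarithms of these two expressions are 1-Lipschitz in $w_i$. We read off three facts.

(a) $c_w$ is symmetric.

(b) $c_w(x,y)\ge e^{-w^*}/(2N)$ for adjacent $x,y$.

(c) If $\|v-w\|_\infty\le D$, then $e^{-D}P_w(x,y)\le P_v(x,y)\le e^{D}P_w(x,y)$ for $x\ne y$.

### B. A key lemma

The next lemma says that any process whose jump probabilities are comparable to $P_w$ has nearly maximum weight on average. The process need not be Markov, and it may start anywhere.

**Lemma 1.** *Let $T\ge1$ be an integer and let $K\ge1$. Suppose that $c_w$ is symmetric and that $Tc_w(x,y)\ge1$ for all adjacent $x,y$. Let $X(1),\dots,X(T+1)$ be random schedules such that*

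$$K^{-1}P_w(x,y)\le \Pr\big(X(t+1)=y\mid X(t)=x\big)\le K\,P_w(x,y)\tag{4}$$

*whenever $x\ne y$, $1\le t\le T$ and $\Pr(X(t)=x)>0$. Then*

$$\frac1T\sum_{t=1}^{T}E[w\cdot X(t)]\ \ge\ w^*-r\log(2K^2).$$

The proof, in Appendix A, sorts the schedules and compares the entries into each initial segment with the exits from it.

### C. Throughput optimality

We now prove Theorem 1. Fix any initial state, and set

$$W=f(q_{max}(0)),\qquad w=\tilde w(0),\qquad T=\lceil 2Ne^{NW}\rceil,\qquad D=f(T).$$

The largest entry of $w$ is $W$, and a single link is a schedule, so $W\le w^*\le NW$. Since $\log T=NW+O(1)$, property 2) gives

$$D=o(W)\quad\text{as } W\to\infty.\tag{5}$$

*1) Service during one block.* Each queue, and hence $q_{max}$, changes by at most one per slot. By (1) and (3),

$$\|\tilde w(t)-w\|_\infty\le D\qquad\text{for }0\le t\le T.\tag{6}$$

Given the history up to time $t$, the schedule $X(t+1)$ has law $P_{\tilde w(t)}(X(t),\cdot)$. Apply (c) and (6), and average over the histories with $X(t)=x$. This gives (4) with $K=e^D$. The other hypotheses of Lemma 1 follow from (a), (b) and the choice of $T$. Therefore

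$$\frac1T\sum_{t=1}^{T}E[w\cdot X(t)]\ge w^*-r(2D+1).\tag{7}$$

*2) Drift during one block.* Let $V(t)=\sum_i\int_0^{q_i(t)}f(u)\,du$. By (1), the $i$-th term increases in one slot by at most $f(q_i(t))\,(q_i(t+1)-q_i(t))+f(1)$. The queue increment equals $a_i(t+1)-x_i(t+1)$ unless $q_i(t)=0$, and in that case $f(q_i(t))=0$. Hence

$$V(t+1)-V(t)\le\sum_i f(q_i(t))\big(a_i(t+1)-x_i(t+1)\big)+Nf(1).$$

For $t\le T$, (6) gives $f(q_{max}(t))=\max_i\tilde w_i(t)\le W+D$. By (3) and (6), it follows that

$$|f(q_i(t))-w_i|\le\eta(W+D)+D\le\frac{\epsilon W}{2N}+2D.$$

Since $|a_i-x_i|\le1$, we obtain

$$V(t+1)-V(t)\le w\cdot\big(a(t+1)-X(t+1)\big)+\frac\epsilon2W+2ND+Nf(1).$$

Sum over $0\le t<T$ and take expectations. Because $\lambda\in(1-\epsilon)\Lambda$, we have $w\cdot\lambda\le(1-\epsilon)w^*\le w^*-\epsilon W$. Together with (7), this yields

$$\frac1T\,E[V(T)-V(0)]\le-\frac\epsilon2W+2(r+N)D+r+Nf(1).$$

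Using $f(q_{max}(t))\le W+D$ once more,

$$E\Big[V(T)-V(0)+\frac\epsilon4\sum_{t=0}^{T-1}f(q_{max}(t))\Big]\le T\Big[-\frac\epsilon4W+(2r+2N+1)D+r+Nf(1)\Big].\tag{8}$$

The right side depends on the initial state only through the integer $q_{max}(0)$. By (5), it is negative for all but finitely many values of this integer. So it is at most a constant $b$ that does not depend on the initial state.

*3) Stability.* Let $\tau_0=0$, and let $\tau_{k+1}-\tau_k$ be the block length $T$ computed from the state at time $\tau_k$. For a fixed initial state, each $\tau_k$ is a bounded stopping time. By the strong Markov property, (8) applies to every block. Add the first $n$ of these inequalities, and use $V\ge0$ and $\tau_n\ge n$. The result is

$$\frac\epsilon4\sum_{t=0}^{n-1}E\,f(q_{max}(t))\le V(0)+nb,$$

which proves (2).

It remains to classify the states. All $\lambda_i$ are less than one. So in any slot there is positive probability that no packet arrives and the schedule stays put, or moves to any prescribed adjacent schedule. Switching off all links and then draining the queues one at a time leads from any state to the empty, idle state, which has a self-loop. Thus there is a single closed class, it is aperiodic, and all states outside it are transient.

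If this class were not positive recurrent, the probability of every finite set of states would tend to zero. If the class were missed with positive probability, then $q_{max}(t)\to\infty$ almost surely on that event. In either case $E f(q_{max}(t))\to\infty$, contradicting (2).

Finally, the algorithm with $\eta=0$ does not depend on $\epsilon$, and every $\lambda\in\Lambda$ lies in $(1-\epsilon)\Lambda$ for some $\epsilon>0$. This completes the proof of Theorem 1. ■

### D. Weight functions with bounded $g$

This subsection is not needed for Theorem 1. The proof in [5] requires $g$ to reach the value $16N^2/\epsilon$; see equation (21) there. Part (i) below covers every bounded $g$ that does so. Part (ii) shows that monotonicity of $g$ alone is not enough.

**Proposition 1.** *Let $0<\epsilon<1$ and $\eta=\epsilon/(2N)$.*

(i) *Suppose that $f(u)=\log(1+u)/g(u)$ has property 1), and that $g$ increases to a limit greater than $4N^2/\epsilon$. Then both algorithms stabilize the network for every $\lambda\in(1-\epsilon)\Lambda$.*

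(ii) *For two conflicting links, there is a strictly concave $f(u)=\log(1+u)/g(u)$ with property 1), with $g$ strictly increasing and bounded, for which the basic algorithm is unstable whenever $\lambda_2>0$.*

The proof is in Appendix C.

### E. Extension of the proof to the distributed implementation

Now let $P_w$ be the transition matrix of the parallel update, and define $c_w$ from it as before. Let $\alpha_{min}$ be the smallest positive value of $\alpha$. The next lemma, proved in Appendix B, replaces facts (a)–(c).

**Lemma 2.** *For the parallel update, $c_w$ is symmetric, and $c_w(x,y)\ge\alpha_{min}2^{-N}e^{-2w^*}$ for adjacent $x,y$. Moreover, (c) holds with $e^{\pm ND}$ in place of $e^{\pm D}$.*

To prove Corollary 1, repeat Section IV-C with

$$T=\lceil 2^Ne^{2NW}/\alpha_{min}\rceil,\qquad D=f(T),\qquad K=e^{ND}.$$

Since $\log T=2NW+O(1)$, (5) still holds. The term $2rD$ in (7) and (8) becomes $2rND$, which is still $o(W)$. Staying put and moving to an adjacent schedule still have positive probability, so the rest of the proof is unchanged. ■

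## V. Conclusions

For single-hop networks with Bernoulli arrivals, the stability of CSMA with concave, unbounded, sub-logarithmic weights follows from one counting lemma and one drift inequality. The weights need not be nearly constant over a mixing time. It is enough that their change over a block is small compared with the largest weight, and this is why the floor can be dropped. The argument controls time averages, not the law of the schedule in a given slot. Its constants involve the number of schedules, so it gives no practical bound on delay.

## Appendix A

*Proof of Lemma 1:* Define

$$\nu(x)=\frac1T\sum_{t=1}^T\Pr(X(t)=x),\qquad h(x)=\nu(x)\,e^{w^*-w\cdot x}.$$

Then $\nu(x)P_w(x,y)=h(x)c_w(x,y)$. By (4), for $x\neq y$, the expected number of jumps from $x$ to $y$ in the $T$ steps lies between $K^{-1}Th(x)c_w(x,y)$ and $KTh(x)c_w(x,y)$.

List the schedules so that their values of $h$ are $h_1\le\dots\le h_r$. At a maximum weight schedule $h=\nu\le1$, so $h_1\le1$.

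For $1\le k<r$, let $A$ consist of the first $k$ schedules, and put

$$C=T\sum_{x\in A,\ y\notin A}c_w(x,y).$$

Every schedule is joined to the empty schedule by switching off one link at a time. So some adjacent pair has exactly one member in $A$, and hence $C\ge1$.

The expected number of exits from $A$ is at most $Kh_kC$. By the symmetry of $c_w$, the expected number of entries into $A$ is at least $K^{-1}h_{k+1}C$. On every path, entries exceed exits by at most one. Therefore

$$K^{-1}h_{k+1}C\le Kh_kC+1,\qquad\text{and so}\qquad h_{k+1}\le K^2h_k+K.$$

By induction, $h_k\le(2K^2)^{k-1}$, and thus $\sum_k h_k\le(2K^2)^r$. Jensen's inequality now gives

$$\sum_x\nu(x)\,(w^*-w\cdot x)\le\log\sum_x\nu(x)e^{w^*-w\cdot x}=\log\sum_k h_k\le r\log(2K^2).\qquad ■$$

## Appendix B

*Proof of Lemma 2:* Fix $x,y\in\mathcal M$. Only a decision schedule $m$ that contains every link on which $x$ and $y$ differ can take $x$ to $y$. The sums below run over these $m$.

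Let $m'$ be the set of links of $m$ with no active neighbor in $x$. Neighbors of links in $m$ lie outside $m$, where $x$ and $y$ agree. So $m'$ is the same for $y$, and the links of $m\setminus m'$ are idle in both schedules. Hence

$$P_w(x,y)=\sum_m\alpha(m)\prod_{i\in m'}\frac{e^{w_iy_i}}{1+e^{w_i}},\tag{9}$$

and

$$e^{w\cdot x}P_w(x,y)=\sum_m\alpha(m)\exp\Big(\sum_{i\notin m}w_ix_i\Big)\prod_{i\in m'}\frac{e^{w_i(x_i+y_i)}}{1+e^{w_i}}.$$

The last expression is symmetric in $x$ and $y$.

Each product in (9) has at most $N$ factors. Each factor changes by a ratio of at most $e^D$ when $w_i$ moves by at most $D$. This gives the new form of (c).

Each factor is also at least $e^{-w_i}/2$, and $\sum_{i\in m'}w_i\le w^*$. If $x$ and $y$ are adjacent, some $m$ with $\alpha(m)>0$ contains the link on which they differ. So $P_w(x,y)\ge\alpha_{min}2^{-N}e^{-w^*}$, and the bound on $c_w$ follows. ■

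## Appendix C

*Proof of Proposition 1:* (i) Property 2) was used only to obtain (5). It therefore suffices to show that (6) holds, for large $W$, with some $D=o(W)$ that depends only on $W$. For the finitely many remaining values of $q_{max}(0)$ we keep $D=f(T)$.

Let $u=f^{-1}(\eta W)$, so that $\log(1+u)=\eta W g(u)$. As $W\to\infty$, we have $u\to\infty$, and $\eta g(u)$ tends to a limit greater than $2N$. For both algorithms, $\log T\le2NW+O(1)$. Hence $T/u\to0$.

By concavity, $f$ is Lipschitz on $[u,\infty)$ with constant $f(u)/u=\eta W/u$. So $\max\{f(q_i(t)),\eta W\}=f(\max\{q_i(t),u\})$ differs from $w_i$ by at most $\eta WT/u$ for $t\le T$.

Also $f(2u)\le2\eta W\le W$, so $q_{max}(0)\ge2u$. For large $W$, it follows that $q_{max}(t)\ge u$ for all $t\le T$. The floor $\eta f(q_{max}(t))$ then differs from $\eta W$ by at most $\eta WT/u$. Adding the two errors gives (6) with $D=WT/u=o(W)$.

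(ii) Write $\ell=\log(1+u)$, and take

$$f(u)=\frac8\epsilon\big(\ell+\sqrt\ell\big),\qquad g(u)=\frac\epsilon8\cdot\frac{\sqrt\ell}{1+\sqrt\ell}.$$

These functions have the stated properties. Since $\eta=\epsilon/4$, we have $\tilde w_1(t)\ge2\log(1+q_2(t))$.

Start with link 1 active, and let $A(t)$ count the arrivals to link 2 in slots $1,\dots,t$. As long as link 1 has stayed active, $q_2(t)\ge A(t)$, so link 1 is switched off in slot $t+1$ with probability at most $\frac12(1+A(t))^{-2}$. Given the arrivals, it therefore stays active forever with probability at least

$$\prod_{t\ge0}\Big(1-\tfrac12(1+A(t))^{-2}\Big).$$

This product is almost surely positive, because $A(t)/t\to\lambda_2>0$. Thus $q_2(t)\to\infty$ with positive probability, and (2) fails. ■
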